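\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{question}[theorem]{Question}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\smin}{\sigma_{\min}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\rr}{r}

\title{\bf Regularity radius: Exact computation in polynomial time for most Gaussian matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\paragraph{Abstract:}
The regularity radius is the distance from a matrix to the nearest singular one, measured entrywise with weights given by a radius matrix $\Delta$. Computing it is NP-hard. We show that the hard instances are rare. We give a deterministic algorithm that determines the radius exactly on every input. On an $n\times n$ Gaussian matrix it stops within $Cn^3\log n$ operations on real numbers with probability at least $1-\eta$. This holds for every $\Delta$ with $\sqrt n\,\|\Delta\|_F\le\kappa\sum_{ij}\Delta_{ij}$, and $C$ depends only on $\kappa$ and $\eta$. The condition covers the all-ones matrix, the identity, all $\Delta$ with equal row sums and all zero-one patterns with at least $n$ ones. The constant $C$ is very large, and we do not bound the expected time. We also determine the typical size of the radius for these inputs. Finally, we show that for the all-ones radius matrix the orthant search, with the right-hand side used by Hartman and Hlad\'ik, typically faces superpolynomially many orthants.

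\paragraph{AMS:} 15A60, 65G40, 65Y20, 60B20.

\section{Introduction}

When the entries of a matrix come from measurements, we need to know how large the errors may be before the matrix can become singular. Let $A\in\R^{n\times n}$, and let a nonnegative matrix $\Delta$ give the relative sizes of the errors. The interval matrix $\bA_t=[A-t\Delta,A+t\Delta]$ is \emph{regular} if all its members are nonsingular. The \emph{regularity radius} is
\[
\rr(A,\Delta)=\inf\{t\ge0:\ \bA_t\text{ is not regular}\}.
\]
Write $e$ for the vector of ones and $D_y$ for the diagonal matrix with diagonal $y$. Poljak and Rohn \cite{PR} proved that for nonsingular $A$
\begin{equation}\label{PR}
\rr(A,\Delta)=\min_{y,z\in\{\pm1\}^n}\inf\{s>0:\ \det(A-sD_y\Delta D_z)=0\},
\end{equation}
and that computing this number is NP-hard already for $\Delta=ee^T$.

Most later work gives up either exactness or generality. The classical bound $1/\rho(|A^{-1}|\Delta)$, where $\rho$ is the spectral radius, is within a factor $(3+2\sqrt2)n$ of the radius by a theorem of Rump \cite{Ru99}. Zhang \cite{Zh} recently reduced the factor to the sharp value $n$. For $\Delta=ee^T$, semidefinite programming gives a constant factor \cite{HH16}. Exact formulas or polynomial algorithms are available for inverse nonnegative, totally positive and tridiagonal data \cite{BCL,HH}.

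Another line of work keeps both and hopes for an early stop. Its methods are called \emph{not a priori exponential}. They include the regularity test of Jansson and Rohn \cite{JR}, Kolev's method \cite{Ko}, and the orthant search of Hartman and Hlad\'ik \cite{HH}, which was tried on random matrices of order up to $15$. The hope behind these methods is that typical instances are easy. We know of no theorem to this effect, for any exact method.

This paper proves one. Let $G$ have independent standard Gaussian entries. Call a nonzero $\Delta\ge0$ \emph{$\kappa$-spread} if
\[
\sqrt n\,\|\Delta\|_F\le\kappa\,e^T\Delta e .
\]
Matrices with equal row sums or equal column sums are $1$-spread. So are zero-one matrices with at least $n$ ones, such as $ee^T$, $I$ and band patterns. Our algorithm returns optimal sign vectors in \eqref{PR} and never errs. Our main result, Theorem~\ref{main}, is that
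\[
\Pr\bigl(\text{the algorithm solves }(G,\Delta)\text{ within }C(\kappa,\eta)\,n^3\log n\text{ operations}\bigr)\ge1-\eta
\]
for all $n\ge2$, all $\eta>0$ and all $\kappa$-spread $\Delta$. Here arithmetic operations, square roots and comparisons of real numbers have unit cost.

The algorithm decides the signs of the null vectors of a nearest singular matrix in $O(\log n)$ stages. In each stage the undecided part of the problem is rescaled, and it can then be searched in bounded dimension. The search succeeds because a typical instance is stable: its nearest singular matrix stays nearest when $A$ is moved a fixed fraction farther from it.

Several ideas come from elsewhere. Enumeration in a low-rank approximation is a standard tool for dense optimization problems \cite{FK,Kol}. Karpinski and Schudy \cite{KS} use such additive approximations to fix variables and refine the rest. Our notion of stability is akin to that of Bilu and Linial \cite{BL}, and the use of random data to separate an optimum from its competitors is familiar from Beier and V\"ocking \cite{BV}. Integration over the set of singular matrices goes back to Demmel \cite{De}, and the study of a random problem together with its solution is central to \cite{BP}.

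\subsection{Structure of the paper}

Section~\ref{tools} proves a dimension-free bound on an inverse and builds a one-sided regularity test. Section~\ref{method} describes the algorithm and proves it correct. Section~\ref{stable} bounds its running time under three deterministic conditions. Section~\ref{gauss} shows that Gaussian matrices satisfy them, which gives the main theorem. Section~\ref{size} treats the size of the radius and the orthant search.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $S^+$ is the pseudoinverse, and $\circ$ is the entrywise product. We put $\Omega=\{(i,j):\Delta_{ij}>0\}$. In a formula indexed by a position $k\in\Omega$, the letters $i,j$ denote the row and column of $k$. Vectors in $\R^\Omega$ are also read as matrices supported on $\Omega$.

\section{A bound on the inverse and a regularity test}\label{tools}

\subsection{A dimension-free bound}

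The first lemma turns nonsingularity on a box into a quantitative statement. Its first step is a form of the sign non-reversal property of P-matrices; compare \cite{Ru97}.

\begin{lemma}\label{peel}
Let $M\in\R^{m\times m}$ and $0<\eta\le1$. If $I-D_xM$ is nonsingular for all $x\in[0,1+\eta]^m$, then
\[
\|(I-M)^{-1}\|\le 3\eta^{-1}\exp\bigl(4\|M\|_F^2/\eta^2\bigr).
\]
\end{lemma}

\begin{proof}
Let $p\ne0$ and $q=(I-M)p$. For a nonempty subset $F$ of the support of $p$, let $p^F$ agree with $p$ on $F$ and vanish elsewhere. Some $k\in F$ satisfies $|p_k-(Mp^F)_k|>\frac\eta2|p_k|$. Otherwise the numbers $x_k=p_k/(Mp^F)_k$ for $k\in F$, and $x_k=0$ for $k\notin F$, would lie in $[0,1+\eta]$ and give $p^F=D_xMp^F$.

Start with the whole support and delete one such index at a time. Number the indices in the order of deletion. Then $\frac\eta2|p_k|<|q_k+\sum_{l<k}M_{kl}p_l|$, so
\[
p_k^2\le\frac8{\eta^2}\Bigl(q_k^2+\|M_{k*}\|^2\sum_{l<k}p_l^2\Bigr).
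\]
Induction on the partial sums gives $\|p\|^2\le8\eta^{-2}\exp(8\|M\|_F^2/\eta^2)\|q\|^2$.
\end{proof}

\subsection{The test}

Given positive numbers $a_k,b_k$ for $k\in\Omega$, define $P,Q\in\R^{\Omega\times n}$ by
\begin{equation}\label{PQ}
(Pv)_k=a_kv_j,\qquad (Qu)_k=b_ku_i .
\end{equation}
The matrix $Q^TD_xP$ is supported on $\Omega$ and has the entry $a_kb_kx_k$ at position $k$.

\begin{lemma}\label{test}
Let $X_0$ be nonsingular, $R\ge1$ and $0<\delta\le1$. Let $\bX=\{X_0-Q^TD_xP:x\in\bx\}$ for a box $\bx\subseteq[-R,R]^\Omega$. Let $\mathcal H\subseteq\R^n$ be a cone given by at most two non-strict homogeneous linear inequalities. There is a test with the answers \emph{no} and \emph{maybe} such that:
\begin{enumerate}
\item[(a)] if the answer is no, then no matrix in $\bX$ has a nonzero null vector in $\mathcal H$;
\item[(b)] if the answer is maybe, then there are $X\in\bX$, $v'\in\mathcal H$ and $q\in\R^\Omega$ with
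\begin{equation}\label{approx}
Xv'=Q^Tq,\qquad\|q\|\le\delta,\qquad\tfrac12\le\|Pv'\|\le2 .
\end{equation}
\end{enumerate}
The test takes $O(n^2)$ operations, after a preparation of $O(n^3)$ operations that does not depend on $\bx$ or $\mathcal H$. The constants depend only on $R$, $\delta$ and an upper bound on $\|PX_0^{-1}Q^T\|_F$.
\end{lemma}

\begin{proof}
Put $W=X_0^{-1}Q^T$, $M=PW$, $\beta=\delta/(8R^2)$ and $\beta'=\beta/(2R)$.

We first find an orthogonal projection $\Pi$ of bounded rank with $\|(I-\Pi)M\|\le\beta'$. Start with $\Pi=0$ and write $M'=(I-\Pi)M$. While $\|M'^TM'\|_F>\beta'^2$, some nonzero column $m$ of $M'$ satisfies
\[
\|M'^Tm\|^2/\|m\|^2\ge\|M'^TM'\|_F^2/\|M'\|_F^2\ge\beta'^4/\|M\|_F^2 .
\]
Adding $m$ to the range of $\Pi$ lowers $\|M'\|_F^2$ by at least this amount, so there are at most $\|M\|_F^4/\beta'^4$ steps. Both $P$ and $Q$ have orthogonal columns. We can therefore do this on a matrix of order at most $n$, at $O(n^3)$ operations per step.

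Take a grid that is $\beta/2$-dense in the unit ball of the range of $\Pi$, and keep the points whose norm is within $\beta$ of $1$. For each kept point $\xi$ consider the convex function
\[
F_\xi(p)=\|Mp-\xi\|+\operatorname{dist}(p,\{D_x\xi:x\in\bx\})
\]
on the set $\{p:\|p\|\le R,\ Wp\in\mathcal H\}$. It is $(\|M\|+1)$-Lipschitz. A bounded number of projected subgradient steps minimizes it within $R\beta$ \cite[Section 3.2]{Ne}, and each step costs $O(n^2)$. Answer maybe if a value at most $3R\beta$ is found, and no otherwise.

Suppose that $(X_0-Q^TD_xP)v=0$ with $x\in\bx$ and $0\ne v\in\mathcal H$. Then $p=D_xPv$ satisfies $v=Wp$ and $Pv=Mp\ne0$. Scale $v$ so that $\|Mp\|=1$. Then $\|p\|\le R$ and $Mp$ is within $\beta$ of a kept point $\xi$, so $F_\xi(p)\le2R\beta$. This proves (a).

If $F_\xi(p)\le3R\beta$, then $q=p-D_xMp$ has norm at most $3R^2\beta$ for some $x\in\bx$. Also $\|Mp\|$ is within $4R\beta$ of $1$. Now $v'=Wp$ proves (b).
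\end{proof}

\section{The method}\label{method}

The cases $\det A=0$ and $\Delta=0$ are trivial. Otherwise we scale $\Delta$ so that $e^T\Delta e=1$, and we write $r=\rr(A,\Delta)$.

A \emph{run} has three parameters: an integer $T\ge2$ and numbers $\gamma,\delta\in\{1/2,1/3,\dots\}$. Its state consists of a scale $\eps$, a number $t\ge0$ and vectors $y,z\in\{0,\pm1\}^n$. Initially $\eps=1$, $t=0$ and $y=z=0$. A position is \emph{decided} if $y_iz_j\ne0$. For $s\ge t$ put
\[
\bX(s)=\{A-x\circ\Delta:\ |x_k|\le s\text{ for all }k,\ \ y_iz_jx_k\ge t\text{ for decided }k\},
\]
and let $X_0=A-tD_y\Delta D_z\in\bX(t)$. Define $P$ and $Q$ by \eqref{PQ} and the following table. Its last three columns are used only in the analysis.
\[
\begin{array}{l|cc|ccc}
\text{positions}&a_k^2&b_k^2&\mu_k&U_k&V_k\\\hline
\Omega_R:\ y_i=0&\eps\Delta_k&\Delta_k/\eps&\Delta_k/\eps&|u_i|/\eps&|v_j|\\
\Omega_C:\ y_i\ne0,\ z_j=0&\Delta_k/\eps&\eps\Delta_k&\Delta_k/\eps&|u_i|&|v_j|/\eps\\
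\Omega_0:\ \text{decided}&\eps^2\Delta_k&\eps^2\Delta_k&\Delta_k&|u_i|&|v_j|
\end{array}
\]
A \emph{stage} has four steps. All tests are those of Lemma~\ref{test}, with $R=3T$, and with $\mathcal H=\R^n$ unless stated otherwise.
\begin{enumerate}
\item Test $\bX(s)$ for $s=t+l\gamma\eps^2/2$, $l=0,\dots,2T/\gamma$. Let $t^-$ be the largest $s$ with the answer no, and put $t^+=t^-+\gamma\eps^2$.
\item For each $j$ and each $\varsigma=\pm1$, test $\bX(t^+)$ with $\mathcal H=\{v:v_1\ge0,\ \varsigma v_j\le0\}$. Let $z'_j$ be a sign $\varsigma$ with the answer no, or $0$ if there is none. Compute $y'$ in the same way from the transposed matrices, exchanging $P$ and $Q$.
\item In the first stage only, test for $\omega=\pm1$ the part of $\bX(t^+)$ in which $\omega y'_iz'_jx_k\ge0$ for all $k$. Choose $\omega$ so that the answer for $-\omega$ is no. Later stages keep this $\omega$.
\item Replace $(y,z,\eps)$ by $(\omega y',z',\eps/2)$. With the new $\eps$, replace $t$ by $\max(0,t^--\eps^2)$.
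\end{enumerate}
We always have $t\le4T/3$, so the boxes above do lie in $[-R,R]^\Omega$ in the coordinates of Lemma~\ref{test}. The run aborts if $X_0$ is singular, if $t^-$ or $\omega$ does not exist, or if $y'_1z'_1=0$.

The run stops when $y$ and $z$ have no zero entries. It then \emph{accepts} $(y,z)$ if $\det(A-sD_y\Delta D_z)$ has a positive root $s$ that is at most every $t^+$ computed. A Hessenberg reduction and a Sturm sequence decide this in $O(n^3)$ operations.

\begin{proposition}\label{correct}
If a run accepts $(y,z)$, then $r$ is the least positive root of $\det(A-sD_y\Delta D_z)$.
\end{proposition}

\begin{proof}
Acceptance shows that $r\le t^+$ in every stage. The function $\det X/\det A$ has minimum $0$ on $\bA_r$ and is affine in each entry. So it vanishes at a vertex $S=A-r\,x^*\circ\Delta$, where $x^*\in\{\pm1\}^\Omega$.

In the first stage $S\in\bX(t^+)$. Since $y'_1z'_1\ne0$, no nonzero left or right null vector of $S$ has first entry zero. Hence $S$ has rank $n-1$. Choose null vectors $u^TS=0$ and $Sv=0$ with $u_1,v_1>0$. The cofactor matrix of $S$ is a nonzero multiple of $uv^T$. As $S$ is a minimizer, there is a sign $\omega^*$ with
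\begin{equation}\label{kkt}
x^*_k=\omega^*\sgn(u_iv_j)\qquad\text{whenever }u_iv_j\ne0 .
\end{equation}

We show by induction that $t\le r$ and that $x^*_k=y_iz_j$ at decided positions. These two facts give $S\in\bX(s)$ for all $s\ge r$. Thus $t^-<r$ and $S\in\bX(t^+)$. By Lemma~\ref{test}(a), each nonzero $z'_j$ equals $\sgn v_j$, and each nonzero $y'_i$ equals $\sgn u_i$. In step 3 the matrix $S$ lies in the part that belongs to $\omega^*$, so $\omega=\omega^*$. This completes the induction.

At the end $S=A-rD_y\Delta D_z$. A smaller positive root would contradict the definition of $r$.
\end{proof}

The induction remains valid for an unfinished run, provided that $r\le t^+$ in the stages performed so far.

\emph{The algorithm} replaces $A$ by $A/\sqrt n$, which does not change the optimal sign vectors. It then interleaves the runs for all triples $(T,\gamma,\delta)$ with an exhaustive evaluation of \eqref{PR}. The $l$th process receives a share $2^{-l}$ of the steps, and the first answer is returned. The exhaustive process guarantees termination and detects $r=\infty$. Each fixed run is slowed down only by a constant factor.

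\section{Stable instances}\label{stable}

An \emph{oriented singular matrix} is a matrix $S$ of rank $n-1$ together with null vectors $u^TS=0$, $Sv=0$ that have norm $\sqrt n$ and no zero entries. We identify $(u,v)$ with $(-u,-v)$ and put $E=D_{\sgn u}\Delta D_{\sgn v}$.

Let $w=\Delta e+e_1$ and $c=\Delta^Te+e_1$, where $e_1$ is the first unit vector. Define
\[
\psi(s)=\frac{1+s^{-1/2}}{1+s^2},\qquad
\Phi_\eps(x)=x^8+|x|^{-1/2}+\frac1\eps\,\psi\Bigl(\frac{|x|}\eps\Bigr)\ \ge1 .
\]
For $\Lambda\ge2$, call $(A,\Delta)$ \emph{$\Lambda$-good} if $A=S+rE$ for an oriented singular matrix $S$ and the following conditions hold.
\begin{enumerate}
\item[(G1)] $1/\Lambda\le r\le\Lambda$.
\item[(G2)] $S+x\circ E$ is nonsingular for every nonzero $x\in[0,2r(1+1/\Lambda)]^\Omega$.
\item[(G3)] $\|S^+\|_F\le\Lambda n$, all entries of $|u|$ and $|v|$ are at least $1/(\Lambda n)$, and for $\eps=1,\frac12,\frac14,\dots$
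\[
\sum_{i,j}\Bigl(\Delta_{ij}+w_ic_j\bigl(1+(S^+_{ji})^8\bigr)\Bigr)\Phi_\eps(u_i)\Phi_\eps(v_j)\le\Lambda .
\]
\end{enumerate}
Condition (G2) is the stability. It says that $\bA_r$ can be dilated from its vertex $S$ without meeting another singular matrix. Condition (G3) says that, at every scale, small entries of $u$ and $v$ are rare and $S^+$ is moderate on them.

In this section the instance is $\Lambda$-good, and $C$ denotes constants that depend only on $\Lambda$.

\subsection{Estimates within one stage}

Call a state \emph{admissible} if $y_iz_j=\sgn(u_iv_j)$ at decided positions, if $\eps^2/\Lambda\le r-t\le\Lambda\eps^2$, and if either it is the initial state or
\begin{equation}\label{inv}
\sum_{i:\,y_i=0}\frac{w_i}\eps\Bigl(1+\frac{u_i^4}{\eps^4}\Bigr)\le\frac14,\qquad
\sum_{j:\,z_j=0}\frac{c_j}\eps\Bigl(1+\frac{v_j^4}{\eps^4}\Bigr)\le\frac14 .
\end{equation}
The initial state is admissible, and in it these sums are at most $2\Lambda$ by (G3).

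Fix an admissible state and put
\[
\xi=Pv/\eps,\qquad\zeta=Qu/\eps,\qquad N=PS^+Q^T,\qquad h_j=\|(S^+Q^T)_{j*}\| .
\]
The table gives $|\xi_k|=\sqrt{\mu_k}\,V_k$, $|\zeta_k|=\sqrt{\mu_k}\,U_k$, $\|N_{k*}\|=a_kh_j$ and $a_k^2\le\mu_k$. Every estimate below has a transposed version with the same proof.

\begin{lemma}\label{mom}
We have $h_j\le Cn$ for all $j$, and each of the following sums is at most $C$:
\[
\sum_k\mu_k\bigl(1+U_k^4+V_k^4+(U_kV_k)^{-1/4}\bigr),\qquad
\sum_jc_j\Phi_\eps(v_j)(1+h_j^2)^4,\qquad\sum_ka_k^2h_j^4 .
\]
\end{lemma}

\begin{proof}
On $\Omega_0$ the first sum is bounded directly by (G3). On $\Omega_R$ the sum of $\mu_k(1+U_k^4)$ is bounded by \eqref{inv}, or by its analogue in the initial state. For $f_k=V_k^4$ or $f_k=(U_kV_k)^{-1/4}$, the Cauchy--Schwarz inequality gives
\[
\Bigl(\sum_{\Omega_R}\mu_kf_k\Bigr)^2\le\sum_{\Omega_R}\mu_k(1+U_k^2)\sum_{\Omega_R}\frac{\mu_kf_k^2}{1+U_k^2}
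\le C\sum_k\Delta_k\Phi_\eps(u_i)\Phi_\eps(v_j)\le C .
\]
The set $\Omega_C$ is treated in the same way.

Let $\hat w_i=w_i/\eps$ if $y_i=0$, and $\hat w_i=w_i$ otherwise. Define $\hat c_j$ similarly. The same use of Cauchy--Schwarz gives, for any $f_i\ge0$,
\begin{equation}\label{transfer}
\Bigl(\sum_i\hat w_if_i\Bigr)^2\le C\sum_iw_i\Phi_\eps(u_i)f_i^2 .
\end{equation}
In particular $\sum_i\hat w_i\le C$. Since $h_j^2\le\sum_i\hat w_i(S^+_{ji})^2$, we obtain $h_j\le Cn$ and
\[
h_j^8\le C\Bigl(\sum_i\hat w_i(S^+_{ji})^4\Bigr)^2\le C\sum_iw_i\Phi_\eps(u_i)(S^+_{ji})^8 .
\]
So (G3) bounds the second sum. The third sum is at most $\sum_j\hat c_jh_j^4$, which is bounded by the column version of \eqref{transfer} and the second sum.
\end{proof}

It follows that $\|\xi\|$, $\|\zeta\|$ and $\|N\|_F$ are at most $C$. For $X\in\bX(s)$ with $t\le s\le r$, write
\[
X=S+Q^TD_\tau P,\qquad d(X)=\sum_k\mu_k|\tau_k| .
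\]
Then $|\tau_k|\le2\Lambda$ and $\tau_ku_iv_j\ge0$. By H\"older's inequality and Lemma~\ref{mom},
\begin{equation}\label{holder}
\zeta^TD_\tau\xi=\sum_k\mu_k|\tau_k|U_kV_k\ge\frac{d(X)^5}C,\qquad
\|D_\tau\xi\|+\|D_\tau N\|_F\le C\,d(X)^{1/4}.
\end{equation}
Next, $|X-S|\ge(r-s)\Delta$ entrywise. In the initial state $\eps=1$, and in the other states the decided positions carry at least half of the mass of $\Delta$, by \eqref{inv}. In both cases
\begin{equation}\label{depth}
d(X)\ge(r-s)/(2\eps^2).
\end{equation}
In particular $d(X_0)\ge1/(2\Lambda)$, so \eqref{holder} gives $\|\xi\|\ge1/C$.

Finally, if $Sv'=Q^Tg$, then for some real $\alpha$
\begin{equation}\label{solve}
\zeta^Tg=0,\qquad v'=\alpha v/\eps+S^+Q^Tg,\qquad Pv'=\alpha\xi+Ng .
\end{equation}

The next lemma shows that all stages have the same difficulty.

\begin{lemma}\label{key}
For $0<\theta\le1$ there is a number $\Gamma(\theta)$, depending only on $\theta$ and $\Lambda$, with the following property. If $X\in\bX(r)$ and $d(X)\ge\theta$, then $X$ is nonsingular and $\|PX^{-1}Q^T\|_F\le\Gamma(\theta)$.
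\end{lemma}

\begin{proof}
For $0<\lambda\le1$ the matrix $X_\lambda=S+\lambda(X-S)$ is nonsingular by (G2). Put $M_\lambda=PX_\lambda^{-1}Q^T$. We first bound $M_\lambda$ for one small $\lambda$.

Let $X_\lambda v'=Q^Tp$. Then $Sv'=Q^Tg$ with $g=p-\lambda D_\tau Pv'$, so \eqref{solve} gives
\[
g=p-\lambda\alpha D_\tau\xi-\lambda D_\tau Ng .
\]
For $\lambda\le1/C$ this implies $\|g\|\le2\|p\|+C\lambda|\alpha|$. Multiplying the equation by $\zeta^T$ and using \eqref{holder}, we get
\[
\lambda|\alpha|\theta^5\le C\|p\|+C\lambda^2|\alpha| .
\]
Fix $\lambda=\theta^5/C$ with $C$ large. Then the linear maps $p\mapsto\alpha$ and $p\mapsto g$ have norms bounded in terms of $\theta$ and $\Lambda$. Since $M_\lambda p=\alpha\xi+Ng$, the same is true of $\|M_\lambda\|_F$.

For $x\in[0,1+1/\Lambda]^\Omega$, the matrix $X_\lambda+(1-\lambda)Q^TD_xD_\tau P$ is nonsingular by (G2). Equivalently, $I-D_xM'$ is nonsingular, where $M'=-(1-\lambda)D_\tau M_\lambda$. Lemma~\ref{peel} bounds $\|(I-M')^{-1}\|$. The resolvent identity $M_1=M_\lambda(I-M')^{-1}$ finishes the proof.
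\end{proof}

We can now show that approximate null vectors have mostly the right signs.

\begin{lemma}\label{local}
For $0<\beta\le1$ there is $\gamma(\beta)>0$, depending only on $\beta$ and $\Lambda$, with the following property. Let $\gamma\le\gamma(\beta)$ and $t\le s\le r+\gamma\eps^2$. Let $X\in\bX(s)$ and $v'$ satisfy \eqref{approx} with $\delta\le\gamma$. Let $\bar X$ be the entrywise nearest matrix to $X$ in $\bX(\min(s,r))$. Then
\begin{enumerate}
\item[(a)] $d(\bar X)\le\beta$;
\item[(b)] the numbers $v'_jv_j$ are nonzero and have a common sign, over all $j$ with $|v_j|>\beta\eps h_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\bar X-X=Q^TD_xP$ with $|x_k|\le\gamma$. Hence $\bar Xv'=Q^T\bar q$ with $\|\bar q\|\le3\gamma$. Choose a small $\theta\le\beta$, and then $\gamma(\beta)\le\theta$ with $6\gamma(\beta)\Gamma(\theta)<1$. If $d(\bar X)\ge\theta$, Lemma~\ref{key} gives $\|Pv'\|<1/2$, which is false. This proves (a), with $\theta$ in place of $\beta$.

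Write $\bar X=S+Q^TD_\tau P$. Then $Sv'=Q^Tg$, where $g=\bar q-D_\tau Pv'$ has norm at most $C$. From \eqref{solve} and $\|\xi\|\ge1/C$ we get $|\alpha|\le C$. Substituting $Pv'=\alpha\xi+Ng$ into $g$ and using \eqref{holder} gives $\|g\|\le C\theta^{1/4}$. If $\theta$ is small enough, then $\|Pv'\|\ge1/2$ forces $|\alpha|\ge1/C$, and also $\|g\|\le\beta|\alpha|$. Thus
\[
|v'_j-\alpha v_j/\eps|\le h_j\|g\|\le\beta|\alpha|h_j ,
\]
which proves (b).
\end{proof}

\subsection{The running time}

\begin{theorem}\label{det}
For every $\Lambda\ge2$ there are parameters $(T,\gamma,\delta)$ whose run accepts on every $\Lambda$-good instance within $C(\Lambda)\,n^3\log n$ operations.
\end{theorem}

\begin{proof}
In an admissible state let $J=\{j:|v_j|\le\beta\eps h_j\}$, where $\beta\le1$. For $j\in J$, the number $s=|v_j|/\eps$ satisfies $1+s^4\le\beta^{1/2}(1+h_j^2)^4\psi(s)$. By Lemma~\ref{mom},
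\begin{equation}\label{small}
\sum_{j\in J}\frac{c_j}\eps\Bigl(1+\frac{v_j^4}{\eps^4}\Bigr)\le C\beta^{1/2}.
\end{equation}
Fix $\beta<1/(2\Lambda)$ so that the right side, and its analogue for rows, is at most $1/128$. Then $1\notin J$, because $c_1\ge1$. Choose
\[
T=\lceil\Lambda\rceil,\qquad\gamma\le\min\{1/4,\,1/\Lambda,\,\gamma(\beta)\},\qquad\delta\le\min\{\gamma,\,\gamma(\gamma/5)\}.
\]
We show that a stage leads from an admissible state to an admissible state. Lemma~\ref{key} applies to $X_0$. So $X_0$ is nonsingular, and the constants of Lemma~\ref{test} depend only on $\Lambda$.

\emph{Step 1.} For $s\ge r$ the answer is maybe. For $s\le r-\gamma\eps^2/2$, every $X\in\bX(s)$ has $d(X)\ge\gamma/4$ by \eqref{depth}. Lemma~\ref{local}(a), with $\gamma/5$ in place of $\beta$, shows that the answer is then no. The grid starts in this range and reaches $r$. Therefore
\[
r-\gamma\eps^2<t^-<r<t^+<r+\gamma\eps^2 .
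\]

\emph{Step 2.} Let $j\notin J$ and $\varsigma=\sgn(v_1v_j)$. The answer maybe would give a vector $v'$ with $\varsigma v'_1v'_j\le0$, contrary to Lemma~\ref{local}(b). So $z'_j\ne0$ for all $j\notin J$, and likewise for rows. Halving $\eps$ multiplies the left side of \eqref{small} by at most $32$. Hence the next state satisfies \eqref{inv}.

\emph{Step 3.} Let $X$ lie in the part with the wrong $\omega$. Then $|\bar X-S|\ge r\Delta$ at all positions with $y'_iz'_j\ne0$. These carry at least half of the mass of $\Delta$, so $d(\bar X)\ge1/(2\Lambda)>\beta$. By Lemma~\ref{local}(a) the answer is no, and $\omega$ exists. All signs chosen are correct by the induction in Proposition~\ref{correct}.

\emph{Step 4.} With the new $\eps$ and $t$ we have $\min(r,\eps^2)\le r-t\le(1+4\gamma)\eps^2$. So the new state is admissible.

Since $h_j\le Cn$ and $|v_j|\ge1/(\Lambda n)$, the set $J$ is empty once $\eps<1/(Cn^2)$. The same holds for rows. The run therefore stops after $O(\log n)$ stages, and it accepts because $r<t^+$ in each of them. A stage consists of two preparations and $O(n)$ tests, so it costs $O(n^3)$.
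\end{proof}

\section{Gaussian matrices}\label{gauss}

In this section $A=G/\sqrt n$, $e^T\Delta e=1$ and $n\ge2$. Constants $C$ are absolute. We write $Z=O_P(1)$ if $\Pr(|Z|>x)\to0$ as $x\to\infty$, uniformly in $n$ and $\Delta$.

We use two facts about singular values. By Edelman \cite{Ed}, $n\smin(A)$ converges in distribution to a law on $(0,\infty)$. By Szarek \cite{Sz}, for $l\le n/2$ the $l$th smallest singular value of $A$ lies between $l/(Cn)$ and $Cl/n$ with probability at least $1-C\exp(-l^2/C)$. Together they give $\|A^{-1}\|_F/n=O_P(1)$.

\subsection{An upper bound on the radius}

Let $\bar u,\bar v$ be left and right singular vectors of norm $\sqrt n$ for $\smin(A)$, with a random common sign. They are independent, uniform on the sphere, and independent of the singular values. Put $\lambda=|\bar u|^T\Delta|\bar v|/(n\smin(A))$.

\begin{lemma}\label{upper}
We have $r=O_P(1)$. Moreover, for fixed $0<\eta\le1$, the probability that $r>(1+\eta)/\lambda$ tends to $0$ as the largest row sum of $\Delta$ tends to $0$.
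\end{lemma}

\begin{proof}
Let $\beta$ be the largest row sum and $B=A^{-1}$. Define $P,Q$ by $a_k=b_k=\sqrt{\Delta_k}$. Put
\[
x_k=\sgn(\bar u_i\bar v_j),\qquad M=\lambda^{-1}PBQ^TD_x,\qquad q=Q^TD_xP\bar v .
\]
Jensen's inequality gives $\E(|\bar u|^T\Delta|\bar v|)^{-1/2}\le\E|\bar u_1\bar v_1|^{-1/2}\le C$. So $1/\lambda=O_P(1)$, and similarly $1/\|P\bar v\|=O_P(1)$. Given the singular values, $\E B_{ji}^2=\|B\|_F^2/n^2$. Hence $\|M\|_F=O_P(1)$.

Write $B=\bar v\bar u^T/(n\smin(A))+B'$. Then $MP\bar v=P\bar v+\lambda^{-1}PB'q$. Given $\bar u$, $\bar v$ and the singular values, orthogonal invariance yields
\[
\E(B'q)_j^2\le\|B\|_F^2\|q\|^2/(n-1)^2 .
\]
Also $\|q\|^2\le\beta\sum_{ij}\Delta_{ij}\bar v_j^2$, which has mean $\beta$. Therefore
\[
\|(I-M)P\bar v\|/\|P\bar v\|=\sqrt\beta\,O_P(1).
\]
If $r>(1+\eta)/\lambda$, then $I-MD_{x'}$ is nonsingular for all $x'\in[0,1+\eta]^\Omega$, and so is $I-D_{x'}M$. By Lemma~\ref{peel}, the last ratio is then at least $\frac\eta3\exp(-4\|M\|_F^2/\eta^2)$. This event has vanishing probability as $\beta\to0$.

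It remains to bound $r$ when some row $i$ has sum $\beta$ bounded away from $0$. Perturbing this row alone gives $r\le1/\sum_j\Delta_{ij}|B_{ji}|$. Each column of $B$ has a uniform direction and, independently, the length $\sqrt n/|g|$ with $g$ standard Gaussian. So $\E|B_{ji}|^{-1/2}\le C$, and Jensen's inequality gives $\beta r=O_P(1)$.
\end{proof}

\subsection{The nearest singular matrix}

For an oriented singular matrix $S$ let
\[
t_c(S)=\sup\{t:\ S+x\circ E\text{ is nonsingular for all nonzero }x\in[0,2t]^\Omega\}.
\]

\begin{lemma}\label{generic}
Almost surely, $A=S+rE$ for an oriented singular matrix $S$ with $r\le t_c(S)$.
\end{lemma}

\begin{proof}
Almost surely $0<r<\infty$. The singular matrices with a vanishing cofactor form an algebraic set of codimension at least two. So almost surely none of the finitely many lines $s\mapsto A-s\,x\circ\Delta$, $x\in\{\pm1\}^\Omega$, meets this set. The argument for \eqref{kkt} now gives $A=S+rE$ for a suitable orientation.

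The function $f(x)=\det(S+x\circ E)/\det A$ is affine in each variable and nonnegative on $[0,2r]^\Omega$. It is positive at the vertices with exactly one nonzero coordinate, because no cofactor of $S$ vanishes. For nonzero $x\in[0,2r)^\Omega$, the value $f(x)$ is a convex combination of vertex values with positive weight on one of these vertices. So $f(x)>0$.
\end{proof}

Let $\varphi$ be the density of $A$. Let $\nu$ be the probability measure on oriented singular matrices that is proportional to $\varphi$ times surface measure. To describe it, put $\hat u=u/\sqrt n$ and $\hat v=v/\sqrt n$, and write
\[
S=U_\perp G'V_\perp^T/\sqrt n ,
\]
where $U_\perp,V_\perp$ are orthonormal bases of $u^\perp,v^\perp$. Moving $\hat u$ or $\hat v$ contributes a factor $|\det G'|$ to the surface element. Hence under $\nu$ the objects $\hat u,\hat v,G'$ are independent and the two vectors are uniform. The matrix $G'$ has density $\det(G')^2/(n-1)!$ with respect to the standard Gaussian law. The total mass before normalization is
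\[
\sqrt n\cdot\tfrac12|\mathbb S^{n-1}|^2(2\pi)^{-(2n-1)/2}(n-1)!=\sqrt{2n}\;\frac{\Gamma((n+1)/2)}{\Gamma(n/2)}\le n ,
\]
where $\Gamma$ is Euler's function.

The next lemma is the only place where $\Delta$ has to be spread. It says that the pair $(S,r)$ is controlled by the product of $\nu$ and Lebesgue measure.

\begin{lemma}\label{area}
Let $\Delta$ be $\kappa$-spread. Let $\mathcal B$ be a Borel set of pairs $(S,t)$ with $0\le t\le T$, and let $\ell(S)$ be the Lebesgue measure of $\{t:(S,t)\in\mathcal B\}$. Then
\[
\Pr\bigl(A=S+tE\text{ for some }(S,t)\in\mathcal B\bigr)\le2\exp(3\kappa^2T^2)\,(\E_\nu\ell^2)^{1/2}.
\]
\end{lemma}

\begin{proof}
The matrix $E$ is a locally constant function of $S$, and the unit normal at $S$ is $\hat u\hat v^T$. So the map $(S,t)\mapsto S+tE$ has Jacobian $|u|^T\Delta|v|/n$. Moreover,
\[
\varphi(S+tE)\le\varphi(S)\exp(T|\langle G',H\rangle|),\qquad H=\sqrt n\,U_\perp^TEV_\perp,\qquad\|H\|_F\le\kappa .
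\]
By the area formula, the probability is at most
\begin{equation}\label{three}
\E_\nu\bigl[\,|u|^T\Delta|v|\,\exp(T|\langle G',H\rangle|)\,\ell(S)\bigr].
\end{equation}

Let $G_0$ be a standard Gaussian matrix of order $n-1$, and let $K$ be a fixed matrix with singular values $k_i$. Diagonalizing $K$ and expanding the determinant gives
\[
\E\det(G_0+K)^2=\sum_{F}(n-1-|F|)!\prod_{i\in F}k_i^2\le(n-1)!\exp(\|K\|_F^2),
\]
where $F$ runs over the subsets of $\{1,\dots,n-1\}$. Completing the square, we get $\E_\nu\exp\langle G',K\rangle\le\exp(\frac32\|K\|_F^2)$. Apply this with $K=\pm2TH$, conditionally on $u$ and $v$. Since $\E_\nu(|u|^T\Delta|v|)^2\le1$, the Cauchy--Schwarz inequality in \eqref{three} proves the claim.
\end{proof}

Condition (G3) involves all scales at once. A union bound over the scales would be too costly, so we use the classical martingale of an empirical distribution function.

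\begin{lemma}\label{maximal}
Let $u,v$ be independent and uniform on the sphere of radius $\sqrt n$. Uniformly over fixed weights $m_{ij}\ge0$ with sum $1$,
\[
\sup_{l=0,1,\dots}\ \sum_{i,j}m_{ij}\Phi_{2^{-l}}(u_i)\Phi_{2^{-l}}(v_j)=O_P(1).
\]
\end{lemma}

\begin{proof}
We have $\Phi_\eps(sx)\le\max(s^8,s^{-3})\Phi_\eps(x)$ for $s>0$. So we may replace $u,v$ by standard Gaussian vectors. Let $\theta_i$ be the distribution function of $|u_i|$, evaluated at $|u_i|$. Then $\theta_i$ is uniform on $[0,1]$ and $\theta_i\le|u_i|$. The sequence
\[
Z_i(l)=\mathbf 1[\theta_i\le2^{-l}]\,/\min(1,2^{-l}),\qquad l\in\mathbb Z,
\]
is a martingale with mean $1$. As $\psi$ is decreasing,
\[
\Phi_{2^{-l}}(u_i)\le\bigl(u_i^8+|u_i|^{-1/2}\bigr)+\sum_{k\in\mathbb Z}\alpha_kZ_i(l-k),\qquad\alpha_k=2^k\psi(2^{k-1})\le C2^{-|k|/2}.
\]
Regard the first term as one more martingale, constant in $l$, with coefficient $1$. Expand $\Phi_{2^{-l}}(v_j)$ in the same way.

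By independence, the sum in the lemma is at most $\sum_{k,k'}\alpha_k\alpha_{k'}Z^{k,k'}(l)$, where each $Z^{k,k'}$ is a nonnegative martingale with mean at most $C$. By Doob's inequality, it ever exceeds $x(\alpha_k\alpha_{k'})^{-1/2}$ with probability at most $C(\alpha_k\alpha_{k'})^{1/2}/x$. Since $\sum_k\sqrt{\alpha_k}<\infty$, the supremum is at most $Cx$ with probability at least $1-C/x$.
\end{proof}

\begin{lemma}\label{tame}
The $\nu$-probability that (G3) fails tends to $0$ as $\Lambda\to\infty$, uniformly in $n$ and $\Delta$.
\end{lemma}

\begin{proof}
Under a Gaussian law weighted by the squared determinant, the distance from a row to the span of the other rows has the $\chi_3$ distribution. As $\E\chi_3^{-2}=1$, this gives
\begin{equation}\label{frob}
\E_\nu\|S^+\|_F^2=n(n-1).
\end{equation}
Also $\nu(|u_i|<1/(\Lambda n))\le C/(\Lambda n)$, and likewise for $v_j$. Lemma~\ref{maximal} handles the terms of (G3) that do not contain $S^+$.

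For the remaining terms we separate $S^+$ from $u$ and $v$. Let $\nu_0$ be the law of independent $\hat u,\hat v,\tilde G$, where the vectors are uniform and $\tilde G\in\R^{n\times n}$ has density $\det(\tilde G)^2/n!$ with respect to the standard Gaussian law. Put
\[
Y=\sqrt n\,\tilde G^{-1},\qquad\phi=\hat v^TY\hat u,\qquad
S=(I-\hat u\hat u^T)\,\tilde G\,(I-\hat v\hat v^T)/\sqrt n .
\]
Since $\det(U_\perp^T\tilde GV_\perp)^2=\det(\tilde G)^2\phi^2/n$, the matrix $S$ has the law $\nu$ under the measure $\phi^2\nu_0$. Multiplying out shows that
\begin{equation}\label{pinv}
S^+=Y-(Y\hat u)(\hat v^TY)/\phi .
\end{equation}
Under $\nu_0$, the variable $\phi$ is distributed as $\sqrt n\,\hat v_1/\chi_3$ with independent factors. Thus $\E|\phi|^{5/2}\le C$ and $1/\phi=O_P(1)$. By H\"older's inequality, events that are unlikely under $\nu_0$ are unlikely under $\phi^2\nu_0$. So we may work under $\nu_0$.

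Here $\E\|Y\|_F^2=n^2$, and $Y$ is invariant under left and right rotations. Given its singular values, $p^TYq$ is distributed as $\sum_l\sigma_l(Y)p'_lq'_l$ for any unit vectors $p,q$, where $p',q'$ are independent uniform unit vectors. Its eighth moment is therefore at most $C(\|Y\|_F/n)^8$. It follows that
\[
\sum_{i,j}w_ic_jY_{ji}^8,\qquad\sum_jc_j(Y\hat u)_j^8,\qquad\sum_iw_i(\hat v^TY)_i^8
\]
are $O_P(1)$. Apply Lemma~\ref{maximal} to the terms of these sums, conditioning on $Y$, on $(Y,\hat u)$ and on $(Y,\hat v)$, respectively. The lemma also covers sums that involve only one of the two vectors, because $\Phi_\eps\ge1$. We find that
\[
\sum_{i,j}w_ic_jY_{ji}^8\Phi_\eps(u_i)\Phi_\eps(v_j),\qquad
\sum_jc_j(Y\hat u)_j^8\Phi_\eps(v_j),\qquad
\sum_iw_i(\hat v^TY)_i^8\Phi_\eps(u_i)
\]
have suprema over $\eps$ that are $O_P(1)$. Together with \eqref{pinv}, this proves the claim.
\end{proof}

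\subsection{The main theorem}

\begin{theorem}\label{main}
The algorithm of Section~\ref{method} determines $\rr(A,\Delta)$ exactly on every input. For all $\kappa\ge1$ and $\eta>0$ there is a constant $C(\kappa,\eta)$ with the following property. For every $n\ge2$ and every $\kappa$-spread $\Delta$, the algorithm stops on $(G,\Delta)$ within $C(\kappa,\eta)\,n^3\log n$ operations with probability at least $1-\eta$.
\end{theorem}

\begin{proof}
The first claim follows from Proposition~\ref{correct} and \eqref{PR}. For the second, use Lemma~\ref{upper} to fix $T$ with $\Pr(r>T)\le\eta/2$. For $\Lambda\ge\max(T,2)$, let $\mathcal B$ consist of the pairs $(S,t)$ with $0\le t\le T$ for which
\[
t<1/\Lambda,\qquad\text{or}\qquad\frac{t_c(S)}{1+1/\Lambda}\le t\le t_c(S),\qquad\text{or}\qquad S\text{ violates (G3)}.
\]
For fixed $S$, the first two conditions hold on a set of measure at most $(1+T)/\Lambda$. By Lemma~\ref{tame}, $\E_\nu\ell^2\to0$ uniformly as $\Lambda\to\infty$. By Lemma~\ref{area}, for some $\Lambda=\Lambda(\kappa,\eta)$ the pair $(S,r)$ of Lemma~\ref{generic} lies in $\mathcal B$ with probability at most $\eta/2$.

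If $r\le T$ and $(S,r)\notin\mathcal B$, then (G1) and (G3) hold. Since $r\le t_c(S)$, we also have $r(1+1/\Lambda)<t_c(S)$, which gives (G2). So the instance is $\Lambda$-good with probability at least $1-\eta$, and Theorem~\ref{det} applies.
\end{proof}

In particular, for fixed $\kappa$ the probability of needing more than $n^3\log^2n$ operations tends to $0$. After a row scaling, the theorem also covers every $\Delta$ without zero rows when the input is $D_{\Delta e}G$, that is, when each row has the scale of its own uncertainty.

Our proof gives a constant $C(\kappa,\eta)$ that is an iterated exponential, and it does not control the rare slow cases.

\begin{question}
Is there an exact algorithm with polynomial expected running time on Gaussian matrices, at least for $\Delta=ee^T$?
\end{question}

\section{Size of the radius and the number of orthants}\label{size}

\subsection{Size of the radius}

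\begin{theorem}\label{law}
Fix $\kappa\ge1$.
\begin{enumerate}
\item[(a)] For $\kappa$-spread $\Delta$, the quantity $\rr(G,\Delta)\,e^T\Delta e/\sqrt n$ and its reciprocal are bounded in probability, uniformly in $n\ge2$ and $\Delta$.
\item[(b)] If $\Delta\ne0$ and all its row and column sums are at most $\kappa\,e^T\Delta e/n$, then as $n\to\infty$
\[
\frac{\rr(G,\Delta)\,e^T\Delta e}{n\,\smin(G)}\to\frac\pi2\qquad\text{in probability}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We keep the normalization of Section~\ref{gauss}. Part (a) is condition (G1), which was established in the proof of Theorem~\ref{main}.

In (b), the matrix $\Delta$ is $\kappa$-spread and $\|E\|\le\kappa/n$. For independent uniform $u,v$ of norm $\sqrt n$ we have $|u|^T\Delta|v|\to2/\pi$ in probability, since for Gaussian vectors this sum has mean $2/\pi$ and variance $O(\kappa/n)$. So Lemma~\ref{upper} gives $r\le(\pi/2+o(1))\,n\smin(A)$ in probability.

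For the lower bound, invariance and \eqref{frob} give $\E_\nu\|ES^+Ev\|^2\le\kappa^4/n^2$. By Lemmas~\ref{upper} and~\ref{area}, the matrix $S$ of Lemma~\ref{generic} therefore satisfies $\|ES^+Ev\|\le n^{-3/4}$ with probability tending to $1$. For the same reason, its null vectors satisfy $|u|^T\Delta|v|\to2/\pi$. The vector $x=v-rS^+Ev$ has norm at least $\sqrt n$, and
\[
Ax=r\,u\,(|u|^T\Delta|v|)/n-r^2ES^+Ev .
\]
Hence $n\smin(A)\le r\,|u|^T\Delta|v|+r^2n^{-1/4}$, and the claim follows from (a).
\end{proof}

For $\Delta=ee^T$, the lower bound $\smin(G)/n$ of \cite{HH} is thus too small by a factor that tends to $\pi/2$.

\subsection{The orthant search}

The Jansson--Rohn test proves regularity by visiting every orthant that meets the solution set of an interval linear system. The method of \cite{HH} builds on this test and uses the right-hand side $Ge$. The following result shows that such a search cannot replace our algorithm in Theorem~\ref{main}.

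\begin{proposition}
Let $t=\rr(G,ee^T)/2$. With probability tending to $1$, the solution set of $[G-t\,ee^T,G+t\,ee^T]\,x=Ge$ meets the interiors of at least $2^{n^{1/3}}$ orthants.
\end{proposition}

\begin{proof}
All estimates below hold with probability tending to $1$. By the Oettli--Prager theorem \cite{OP}, the solutions are the $x$ with $\|G(x-e)\|_\infty\le t\|x\|_1$. Write $G=U\Sigma V^T$ with independent Haar factors. Put $\sigma=\smin(G)$ and $k=\lceil n^{1/3}\rceil$. We have $t\ge\sigma/(2n)$.

Let $u$ be the unit left singular vector for $\sigma$. The vector $\frac\sigma8G^{-1}\sgn(u)$ has norm at least $\|u\|_1/8\ge\sqrt n/16$. Shrink it to a vector $d$ of norm $\sqrt n/16$. Then $\|Gd\|_\infty\le\sigma/8$.

Given $U$ and $\Sigma$, the vector $d$ is distributed as $\sqrt n\,g/(16\|g\|)$ for a standard Gaussian vector $g$. For a large constant $C$, Chernoff's bound shows that every interval of length $Ck/n$ in $[-17,-15]$ contains at least $k$ entries of $g$. So there is a set $J$ of $k$ indices, depending only on $d$, on which $|1+d_j|\le Ck/n$.

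Take a $2k$-dimensional subspace $\mathcal V\subseteq d^\perp$ in the span of the right singular vectors for the $2k+1$ smallest singular values. Choose it so that $V^T\mathcal V$ depends only on $U$ and $\Sigma$. Given $U$, $\Sigma$ and $d$, it is a uniform subspace of $d^\perp$. We may represent it as the range of $(I-dd^T/\|d\|^2)Z$, where $Z$ is an $n\times2k$ Gaussian matrix. Here $\|Z\|=O(\sqrt n)$, and the rows of $Z$ in $J$ have least singular value at least $\sqrt k/3$. The projection changes these rows by $O(k/\sqrt n)$ in norm.

Consequently, for each of the $2^k$ sign patterns on $J$ there is $d'\in\mathcal V$ with $d'_j=\pm2Ck/n$ on $J$, following that pattern, and with $\|d'\|=O(k/\sqrt n)$. By Szarek's bound, $\|Gd'\|=O(k^2/n)$. The vector $Gd'$ lies in the span of $2k+1$ columns of $U$, and each row of this block has norm $O(\sqrt{k/n})$. So
\[
\|Gd'\|_\infty=O(k^{5/2}n^{-3/2})=O(n^{-2/3})\le\sigma/8 .
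\]
The point $x=e+d+d'$ has the prescribed signs on $J$, and $\|x\|_1\ge3n/4$. Hence $\|G(x-e)\|_\infty\le\sigma/4<t\|x\|_1$, and $x$ is an interior point of the solution set.
\end{proof}

\section{Conclusion}

For Gaussian matrices and spread radius matrices, the regularity radius can be computed exactly in $O(n^3\log n)$ operations with any prescribed probability below one. The proof has two parts. Averaging over the distance to the nearest singular matrix shows that most instances are stable. A dimension-free bound on the inverse then turns stability into a search of bounded dimension at every scale.

The result concerns complexity, and the algorithm is not meant for implementation in its present form. The deterministic Theorem~\ref{det} uses neither Gaussian entries nor spread. Extending the main theorem to uniform entries, to very sparse radius matrices or to relative errors $\Delta=|A|$ would therefore require only a proof of (G1)--(G3) in those models, after a suitable scaling. We leave this open.

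\end{document}
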